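# Learning deep quantum neural networks from their scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a quantum neural network (QNN) can be learned from out-of-time-ordered correlators (OTOCs) at every depth below its scrambling time. The target is a brick-wall network on $N$ qubits with Haar random gates and an unknown, finite-precision weight in every gate. For depths up to $5N/6-\sqrt N$, we recover all weights exactly in quasi-polynomial time, with no initial guess. Earlier algorithms for learning random circuits take time exponential in the depth. The proof shows that the true weights lie at an isolated critical point of a local OTOC landscape, and that false weights do not. We also show that exponentially many OTOCs are needed at a constant multiple of this depth. Up to a constant factor, the scrambling time is therefore the threshold for learning from OTOCs.

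## 1 Introduction

A quantum neural network (QNN) is a circuit whose gates depend on trainable weights. One of its basic tasks is to reproduce an unknown target unitary. Scrambling makes this task difficult: gradients vanish exponentially for sufficiently random networks [2] and for sufficiently random targets [3].

Garcia, Bu and Jaffe [1] expressed the training error of a QNN through out-of-time-ordered correlators (OTOCs). They concluded that a network must match the scrambling properties of its target. They also observed numerically that the OTOC landscape is flat at maximal scrambling, and asked whether weak scrambling restores trainability. This suggests a converse to their conclusion: if the target has not finished scrambling, do its scrambling properties suffice to learn it?

On a chain of $N$ qubits, scrambling takes a depth of order $N$. The known learning guarantees stop far earlier. Arbitrary circuits of constant depth can be learned efficiently [4]. Random brick-wall circuits of depth $T$ can be learned in time $\mathrm{poly}(N)2^{O(T)}$, either from queries when the gates lie in a known net [5], or from output states when they lie in a public random gate set [6]. These two algorithms remove one layer at a time, using a signal at the edge of the light cone that decays exponentially with depth. Logarithmic depth is also the expected limit when the target can only be run forward [6, 7].

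Time reversal gives access to other signals. OTOCs have been used to estimate couplings and gate invariants in simulations and experiments [8–10]. Mele, Mele, McClean and O'Brien [11] proved that OTOCs retain inverse-polynomial fluctuations at linear depth, and asked whether this can be exploited for learning. To our knowledge, no algorithm was known to learn a generic brick-wall circuit of linear depth in subexponential time, even with time reversal.

In this work, we give such an algorithm. Our main result, Theorem 1, concerns a target whose every gate is an unknown element of a known random set of $K$ gates. If the depth is at most $5N/6-\sqrt N$, then OTOC measurements recover the whole target in time $\exp(O(\ln^8(NK)))$. Theorem 2 shows that no efficient method based on OTOCs exists once the depth is larger by a constant factor.

As in [5, 6], we remove the layers one at a time. We replace the edge of the light cone by the slower butterfly front, where the signal decays only polynomially. The front has no exact causal structure from which a gate could be read off. We therefore guess a polylogarithmic block of gates and test the guess against the OTOC landscape.

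### 1.1 Background on scrambling

Write $\langle X\rangle=2^{-N}\mathrm{Tr}X$, $\langle X,Y\rangle=\langle X^\dagger Y\rangle$ and $\|X\|^2=\langle X,X\rangle$. The Pauli strings are then orthonormal. For an input subsystem $A$ and an output subsystem $D$, the OTOC of [1] is

$$\overline{\mathrm{OTOC}}_{A,D}(U)=\mathbb E_{O_A}\mathbb E_{O_D}\langle UO_AU^\dagger O_DUO_AU^\dagger O_D\rangle ,$$

where $O_A$ and $O_D$ are uniformly random Pauli strings on $A$ and $D$.

The *left endpoint* of a string is its first site with a non-identity letter. Let $\Pi_x$ be the projector onto the span of the strings that are trivial on $[1,x]$. Averaging over $O_A$ gives

$$\overline{\mathrm{OTOC}}_{[1,x],D}(U)=\mathbb E_{O_D}\|\Pi_x(U^\dagger O_DU)\|^2 .\tag{1}$$

The OTOC is thus the weight of the strings in $U^\dagger O_DU$ that have not reached site $x$.

In a Haar random brick-wall circuit, endpoints move at the butterfly velocity $3/5$ and spread diffusively [12, 13]. An operator at the center of the chain reaches both ends at depth $5N/6$, up to $O(\sqrt N)$. We call $5N/6$ the *scrambling time*.

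## 2 Preliminaries

We use an open chain of $N$ qubits. The layers of the network alternate between the two matchings of neighboring qubits. The location $l=(t,j)$ carries a gate in layer $t$ on qubits $j$ and $j+1$.

Each location has a weight $\theta_l\in\{1,\dots,K\}$, which selects a gate from a public list $g_l(1),\dots,g_l(K)\in \mathrm U(4)$. The network unitary is $U(\boldsymbol\theta)$. The target is $U_S=U(\boldsymbol\theta^*)$, where $\boldsymbol\theta^*$ is arbitrary and unknown.

Let $\mathrm{dist}(g,h)=\min_\alpha\|g-e^{i\alpha}h\|_\infty$. We make the following assumption on the lists.

**Assumption.** *The lists at different locations are independent, and each $g_l(\theta)$ is Haar distributed. For $\theta'\ne\theta$, $h\in\mathrm U(4)$ and $\epsilon>0$,*

$$\mathrm{Prob}\big[\mathrm{dist}(g_l(\theta'),h)\le\epsilon\ \big|\ g_l(\theta)\big]\le 2K\sqrt\epsilon .\tag{2}$$

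For every $\boldsymbol\theta^*$, the target is therefore exactly a Haar random brick-wall circuit. Appendix A.1 verifies the assumption in two cases.

1. **Haar lists.** All the gates $g_l(\theta)$ are independent. This is the model of [6], except that each location has its own gate set.
2. **Rotation gates.** As in [1, 2], each gate is a trainable rotation times a constant unitary: $g_l(\theta)=e^{-i\pi\theta\Sigma_l/K}g_l^0$. Here $g_l^0$ is Haar random, and $\Sigma_l$ is an independent Haar random conjugate of $Z\otimes I$. Taking $K=2^b$ gives a QNN with $b$-bit weights.

An *OTOC query* with tolerance $\epsilon$ specifies subsystems $A,D$ and circuits $V_1,V_2$. It returns a number within $\epsilon$ of $\overline{\mathrm{OTOC}}_{A,D}(V_2U_SV_1)$.

Such a query can be answered experimentally. Put $U=V_2U_SV_1$ and sample $O_A,O_D$. Prepare a random vector from a product eigenbasis of $O_A$, apply $U^\dagger O_DU$, and measure $O_A$. The product of the initial and final eigenvalues is an unbiased estimate of the OTOC. Hence $O(\epsilon^{-2}\ln(1/\delta))$ uses of $U_S$ and $U_S^\dagger$ answer a query with failure probability $\delta$.

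Throughout, $N$ is sufficiently large and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Main results

We first explain why a new objective is needed. By [1], the true error of a network $U$ is proportional to $\overline{\mathrm{OTOC}}(U)+\overline{\mathrm{OTOC}}(U_S)-2\,\mathrm{OP}(U,U_S)$, where

$$\mathrm{OP}(U,U_S)=\mathbb E_{O_A}\mathbb E_{O_D}\langle UO_AU^\dagger O_DU_SO_AU_S^\dagger O_D\rangle .$$

**Proposition 1.** *Let $U_S$ have depth $T\le N$, and let $U$ be independent of $U_S$. For all $A$ and $D$,*

$$\mathbb E\big(\mathrm{OP}(U,U_S)-4^{-|A|}\big)^2\le45\cdot2^{-\lfloor T/19\rfloor}.$$

This is a concentration bound of the usual kind; see Appendix C. The only term that couples the network to the target becomes flat long before the scrambling time. We will instead use the OTOC of the target composed with the inverse of a short trial circuit.

### 3.1 The local OTOC landscape

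Assume $2\le K\le2^{N^{1/20}}$. In this subsection, $U$ is a network satisfying the Assumption, with fixed weights and depth

$$\tfrac12\sqrt N\le T'\le\tfrac56N-\tfrac12\sqrt N .\tag{3}$$

We seek the weight at a first-layer location $(1,j_0)$. After reflecting the chain if necessary, $j_0\le N/2$. Set

$$\ell=\lceil C_0\ln(NK)\rceil,\qquad \eta=e^{-\ell^2},\qquad \kappa=N^{-C_1}.$$

The constant $C_1$ is fixed in Lemma 3, and $C_0$ is a large constant chosen afterwards.

We use the scales $m_k=4\ell^3\,25^k$ for $0\le k\le\bar k$, where $\bar k$ is the least integer with $25^{\bar k}\ge(2m_0)^{1/6}$. Then $m_{\bar k}=O(\ell^{7/2})$, and in particular $m_{\bar k}\le N^{1/5}$. Define the box of locations

$$B(m)=\{(t,j):t\le m,\ |j-j_0|\le m\},\qquad |B(m)|\le2m^2 .$$

Fix a scale $m=m_k$ with $k<\bar k$, and put $r=20m$ and $n=T'-r$. Choose the integer $y\in[j_0+\frac35n,\ j_0+\frac35n+2)$ for which the last layer has a gate on $(y,y+1)$. By (3), $y\le N-\frac14\sqrt N$. For a brick-wall circuit $V$ on the first $r$ layers, define

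$$F_x(V)=\overline{\mathrm{OTOC}}_{[1,x],[y,N]}(UV^\dagger),\qquad j_0+2m\le x\le j_0+3m .\tag{4}$$

Conjugation by a gate on one side of the cut at $x$ commutes with $\Pi_x$. Hence $F_x(V)$ depends only on the gates of $V$ with $|j-x|\le r-t$, and these all lie in $B(25m)$.

A *direction* $a=(l,\sigma)$ consists of a location $l\in B(m)$ and a non-identity two-qubit Pauli $\sigma$. Let $\partial_a$ be the derivative at $s=0$ under the replacement $g_l\to e^{is\sigma}g_l$ in $V$. Collect the gradients in the vector

$$\Phi(V)=\big(\partial_aF_x(V)\big)_{a,x}.$$

Divide the directions into $\ell$ *classes* according to their layer modulo $\ell$. We call $V$ *$(\eta,\kappa)$-isolated at scale $m$* if

$$\|\Phi(V)\|_2\le\eta\qquad\text{and}\qquad\Big\|\sum_bs_b\,\partial_b\Phi(V)\Big\|_2\ge\kappa\|s\|_2\tag{5}$$

for every real vector $s$ supported in one class. In words, $V$ is nearly critical and the Hessians are nondegenerate on each class.

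A *candidate* is an assignment of weights to $B(m_{\bar k})$. It determines the quantities in (5) at every scale $m_k$ with $k<\bar k$.

**Proposition 2.** *With probability at least $1-N^{-4}$, the true candidate is $(\eta,\kappa)$-isolated at all these scales.*

We prove Proposition 2 in Appendix D. The choice of $y$ places the front of the evolved operator $O_D$ over the gate that we seek. The true layers push this front back to the right. A perturbation in $B(m)$ is spread across the cut by the remaining layers of $V$, and it can then essentially only remove weight from the right of the cut. Its first-order effect is exponentially small in $m$, while its second-order effect is inverse-polynomial.

**Proposition 3.** *With probability at least $1-N^{-4}$, every candidate that is $(3\eta,\kappa/2)$-isolated at all these scales has the true weight at $(1,j_0)$.*

The proof, given in Appendix E, is a random coding argument. The landscape may have many spurious critical points, and we do not locate them. We show that the isolated ones occupy so little volume that the unused gates of the lists miss them.

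### 3.2 Learning the target

Together, the two propositions give our principal result.

**Theorem 1.** *Let $2\le K\le2^{N^{1/20}}$ and*

$$T\le\tfrac56N-\sqrt N .$$

*There is an algorithm that, for every $\boldsymbol\theta^*$, outputs $\boldsymbol\theta^*$ with probability at least $1-1/N$ over the lists and its own randomness. It accesses the depth-$T$ target only through OTOC queries of tolerance $\exp(-O(\ln^2(NK)))$. Its total running time, including all uses of $U_S$ and $U_S^\dagger$, is*

$$\exp\big(O(\ln^8(NK))\big).$$

The algorithm has three steps; see Appendix F for the analysis.

1. Append $\lfloor\sqrt N/2\rfloor$ known Haar random layers to the output of the target.
2. For each location in the first unknown layer, search for a candidate that passes the test (5) at all scales. Record its weight at that location.
3. Cancel the learned layer by applying its inverse at the input, and return to step 2.

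For weights with polylogarithmically many bits, the running time is quasi-polynomial, although there are up to $\Theta(N^2)$ unknown weights. The range of depths extends beyond $N/2$, where the light cone of the central qubit already covers the chain. Guessing a prefix of a long product and testing whether it shortens the product recalls the length-based attacks of braid group cryptography [14]. Here the position of the front serves as the length.

### 3.3 Maximally scrambling targets

The restriction on depth cannot be removed.

**Theorem 2.** *There is a constant $C$ with the following property. Take Haar lists with any $K\ge2$, depth $T\ge CN$, and uniformly random $\boldsymbol\theta^*$. An algorithm that knows the lists and makes $Q\ge1$ OTOC queries of tolerance $2^{-N/2}$ outputs $\boldsymbol\theta^*$ with probability $O(Q2^{-N})$, for a suitable choice of valid answers.*

The proof in Appendix G is a statistical query argument, similar to that of [15]. It shows that every OTOC of a deep target concentrates at its Haar value, even when the query is adapted to the lists. This agrees with the flat landscape observed in [1].

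## 4 Discussion

We have shown that OTOCs determine a random brick-wall network, at quasi-polynomial cost, until the network scrambles. This gives a form of the trainability sought in [1]. Weak scrambling does not rescue the usual training error, but it does make the target learnable from the OTOC landscape. Viewed as a keyed family of unitaries, these networks admit complete key recovery by an adversary with inverse queries.

The result has limitations. The algorithm is a local exhaustive search with large constants, and we make no claim about gradient descent. It requires time reversal and one spatial dimension. Proposition 3 also requires finite lists that are independent between locations, so it does not cover continuous weights or one gate set shared by all locations. It is open whether these cases can be treated, and whether polynomial time suffices.

## A Properties of random circuits

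### A.1 The two examples

If $\mathrm{dist}(g,h)\le\epsilon$, then $|g_{11}|^2$ is within $2\epsilon$ of $|h_{11}|^2$. For Haar random $g$, the density of $|g_{11}|^2$ is at most $3$. The probability in (2) is then at most $\min(1,12\epsilon)\le4\sqrt\epsilon$.

For rotation gates, $g_l(\theta)$ is Haar distributed and independent of $\Sigma_l$. Also $g_l(\theta')=e^{-i\phi\Sigma_l}g_l(\theta)$ with $|\sin\phi|\ge2/K$. We have

$$|(e^{-i\phi\Sigma_l})_{11}|^2=\cos^2\phi+v^2\sin^2\phi ,$$

where $v=(\Sigma_l)_{11}$ has density $\frac34(1-v^2)$. The event in (2) confines $v^2$ to an interval of length $K^2\epsilon$. Its probability is at most $\frac32K\sqrt\epsilon$.

### A.2 Pauli weights

Let $X=\sum_Px_PP$ be fixed, and let $\sum_Px'_PP$ be its conjugate by two or more Haar random layers. Then [16]

$$\mathbb E\,x'_P\overline{x'_Q}=\delta_{PQ}\,p(P).\tag{6}$$

The weights $p$ are obtained from $|x_P|^2$ by a Markov chain. Each gate fixes the pair $II$ and replaces any other pair of letters by a uniformly random non-identity pair. We use three properties of this chain.

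- **(P1)** Given the support, the letters on it are independent and uniform in $\{X,Y,Z\}$.
- **(P2)** Two strings with nested supports can be coupled so that their supports stay nested. Indeed, every nonempty input to a gate gives the same output distribution.
- **(P3)** The gate containing the left endpoint puts it on its left qubit with probability $4/5$, with a uniform letter on its right qubit. Otherwise it puts the endpoint on its right qubit. The right endpoint behaves symmetrically.

Gates preserve uniform letters, so induction with (P3) gives two further facts [12, 13]. For a string started on one site, given both endpoints, the letters strictly between them are independent and uniform in $\{I,X,Y,Z\}$. For a string started uniformly on $[y,N]$, given the left endpoint, the same holds for all letters to its right.

Let $|P|_J$ be the number of non-identity letters of $P$ in an interval $J$. For uniform letters, the mean of $3^{-|P|_J}$ is $2^{-|J|}$.

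**Lemma 1.** *Let $J\subset(m,N-m]$ be an interval with $|J|\le m$. Suppose that $\|X\|\le1$ and that each string in $X$ has a non-identity letter within distance $5m$ of all sites of $J$. After $19m$ layers,*

$$\sum_Pp(P)3^{-|P|_J}\le45\cdot2^{-|J|},\qquad \max_Q\sum_{P=Q\text{ on }J}p(P)\le45\cdot2^{-|J|}.\tag{7}$$

*Proof.* The second bound follows from the first by (P1). By linearity and (P2), it suffices to treat a string on one site, within distance $5m$ of all sites of $J$.

After $s$ layers, the left endpoint lies in some pair $(q_s,q_s+1)$ of the next layer. We allow $q_s=0$ and $q_s=N$ for idle boundary qubits. By (P3), $q_s$ decreases by one with probability $4/5$ and otherwise increases by one, with reflection at $0$ and $N$. Therefore

$$\mathbb E[2^{q_{s+1}}\mid q_s]\le\tfrac45\,2^{q_s}+2 .$$

Since $(4/5)^{19}<2^{-6}$ and $q_0\le\min J+5m$, we get $\mathbb E\,2^{q_{19m}}\le2^{\min J-m}+10$. By Markov's inequality, the left endpoint is at least $\min J$ with probability at most $22\cdot2^{-m}$. The symmetric bound holds for the right endpoint. Outside these two events the letters on $J$ are uniform, so the first sum is at most $2^{-|J|}+44\cdot2^{-m}$. $\square$

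If $N\ge3m$, every non-identity string admits such an interval with $|J|=m$. The chain is doubly stochastic, so $\max_Pp(P)$ never increases. Starting from a non-identity string, we thus have

$$\max_Pp(P)\le45\cdot2^{-m}\quad\text{after at least }19m\text{ layers.}\tag{8}$$

### A.3 Single-qubit twirling

Let $v$ be a product of independent Haar random single-qubit unitaries on $J$. For strings $P,P'$ on $J$,

$$\mathbb E_v\ vPv^\dagger\otimes vP'v^\dagger=\delta_{PP'}\,3^{-|P|_J}\sum_{Q\sim P}Q\otimes Q,\tag{9}$$

where $Q\sim P$ means that the supports agree. Expand $X=\sum_PP\otimes X_P$ over strings on $J$, and likewise $Y$. Then

$$\mathbb E_v|\langle Y,vXv^\dagger\rangle|^2=\sum_P3^{-|P|_J}\sum_{Q\sim P}|\langle Y_Q,X_P\rangle|^2\le\|Y\|^2\sum_P3^{-|P|_J}\|X_P\|^2 .\tag{10}$$

## B Weight of the operator front

We need a lower bound on the weight of the front in a single circuit. We first prove one for a walk in an adapted random environment.

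### B.1 A walk in a random environment

Let $\beta_{s,k}\in[0,1]$, for $s\ge0$ and $k\in\mathbb Z$, be $\mathcal F_{s+1}$-measurable for a filtration $(\mathcal F_s)$. Assume that, given $\mathcal F_s$, the variables $\beta_{s,k}$ are independent and satisfy

$$\mathbb E[\beta_{s,k}\mid\mathcal F_s]=\tfrac15,\qquad\mathbb E[\beta_{s,k}(1-\beta_{s,k})\mid\mathcal F_s]\ge c_0>0 .\tag{11}$$

A walker at $k$ at time $s$ moves to $k+1$ with probability $\beta_{s,k}$ and otherwise stays. Let $\nu_s$ be its distribution given the environment, with $\nu_0=\delta_0$.

**Lemma 2.** *There are $C_2,c>0$, depending only on $c_0$, with the following property. If $C_2\le R\le\sqrt n$ and $|k^*-n/5|\le\sqrt n$, then with probability at least $1-2ne^{-cR}$,*

$$\nu_n([k^*-R,k^*+R])\ge n^{-C_2}.$$

*Proof.* We control fluctuations by the overlap $\sum_k\nu_s(k)^2$, as is customary for directed polymers [17].

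First consider one stage of $u$ steps, with $u$ large. Let $k'$ be a real number, and let the initial distribution be any $\mathcal F_0$-measurable one supported on $\{k:|k+u/5-k'|\le2\sqrt u\}$. We claim that, for a constant $c_1>0$,

$$\nu_u\big(\{k:|k-k'|\le\tfrac12\sqrt u\}\big)\ge c_1\quad\text{with probability at least }1-2e^{-\Omega(\sqrt u)}.\tag{12}$$

For a $1$-Lipschitz function $h$, put $h_s(k)=\mathbb E\,h(k+\mathrm{Bin}(u-s,\frac15))$, which is also $1$-Lipschitz. Define

$$M_s=\sum_k\nu_s(k)h_s(k),\qquad\Lambda_s=\sum_{j,k}\nu_s(j)\nu_s(k)|j-k| .$$

With $\alpha_k=\sum_j\nu_s(j)\,\mathrm{sgn}(k-j)\in[-1,1]$, we have $\sum_k\nu_s(k)\alpha_k=0$, and direct computation gives

$$M_{s+1}-M_s=\sum_k\nu_s(k)(\beta_{s,k}-\tfrac15)\big(h_{s+1}(k+1)-h_{s+1}(k)\big),$$

$$\Lambda_{s+1}-\Lambda_s=\sum_k\Big[2\nu_s(k)\alpha_k(\beta_{s,k}-\tfrac15)+2\nu_s(k)^2\beta_{s,k}(1-\beta_{s,k})\Big].$$

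Let $0<\delta\le\frac14$. The increment of $M_s-\delta\Lambda_s$ is a sum of conditionally independent terms. Term $k$ has range at most $2\nu_s(k)$ and mean at most $-2c_0\delta\,\nu_s(k)^2$. By Hoeffding's lemma, $\exp(4c_0\delta(M_s-\delta\Lambda_s))$ is a supermartingale. Hence

$$\mathrm{Prob}[M_u\ge M_0+\delta\Lambda_u+z]\le e^{-4c_0\delta z}.\tag{13}$$

Apply (13) with $h(k)=|k-k'|$, $\delta=\frac14$ and $z=\sqrt u$. Here $M_0\le3\sqrt u$ and $\Lambda_u\le2M_u$. Outside the exceptional event, $M_u\le8\sqrt u$ and so $\Lambda_u\le16\sqrt u$.

Next take $h(k)=-(\frac12\sqrt u-|k-k'|)_+$. The central limit theorem gives $M_0\le-c_1\sqrt u$ for a constant $c_1>0$. Apply (13) with $\delta=c_1/64$ and $z=c_1\sqrt u/4$. Outside both exceptional events, $M_u\le-c_1\sqrt u/2$. This proves (12).

Now put $n_0=n$ and $n_{i+1}=\lfloor n_i/2\rfloor$, stopping when $n_i\le R^2$. When $n_i$ steps remain, keep only the mass on $\{k:|k+n_i/5-k^*|\le\sqrt{n_i}\}$ and normalize it. Apply (12) with $u=n_i-n_{i+1}$ and $k'=k^*-n_{i+1}/5$. A fraction $c_1$ of the mass reaches the next such set. In the last stage take $u=n_i$ and $k'=k^*$. There are at most $\log_2n+1$ stages, each with $u\ge R^2/3$. The lemma follows. $\square$

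### B.2 Application to the circuit

Fix a scale $m$ and use the notation of Section 3.1. Let $U_{>r}$ consist of the layers after layer $r$, and put

$$W=U_{>r}^\dagger O_DU_{>r},\qquad D=[y,N].$$

Here and in Appendix D, inner products and squared norms include the average over $O_D$. The bound (10) remains valid under this convention.

Put $x_i=j_0+2m+i\ell$ for $0\le i\le4\ell^2$. These are among the cuts in (4). Define

$$J_i=(x_{i-1},x_i],\qquad W_i=(\Pi_{x_{i-1}}-\Pi_{x_i})W,\qquad w_i=\|W_i\| .$$

Thus $W_i$ is the part of $W$ with left endpoint in $J_i$. Call an event *rare* if its probability is at most $N^{O(1)}e^{-\Omega(\ell)}$, with constants independent of $C_0$.

**Lemma 3.** *There is an absolute constant $C_1$ such that, outside a rare event, $w_i^2\ge\kappa=N^{-C_1}$ for all $i$.*

*Proof.* Evolve $O_D$ backward through the $n$ layers, and let $\mathcal F_s$ be generated by the first $s$ layers applied. The next layer pairs the sites $y-s+2k$ and $y-s+2k+1$. Let $\mu_s(k)$ be the weight of the strings whose left endpoint lies in this pair. In particular, $\mu_0(0)=15/16$.

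Suppose that the pair carries a gate $g$ and that $\mu_s(k)>0$. The layer keeps the endpoint inside the pair. Let $\beta_{s,k}$ be the fraction of $\mu_s(k)$ that ends on the right site. This fraction joins $\mu_{s+1}(k+1)$, and the rest joins $\mu_{s+1}(k)$.

The other gates of the layer do not affect this fraction. Those on the left act trivially on these strings, and those on the right act unitarily on other tensor factors. Hence

$$\beta_{s,k}=\mathrm{Tr}(\varrho\,\mathcal P_g).$$

Here $\varrho$ is an $\mathcal F_s$-measurable density matrix on the $15$-dimensional space of traceless two-qubit operators, and $\mathcal P_g$ projects onto the span of $g(I\otimes\sigma)g^\dagger$ for $\sigma\in\{X,Y,Z\}$.

By Schur's lemma the conditional mean is $3/15$. A continuous function on the connected group $\mathrm U(4)$ with mean $1/5$ cannot take only the values $0$ and $1$. So $\mathbb E_g\,\beta(1-\beta)>0$, and compactness in $\varrho$ gives a uniform lower bound. For all other $(s,k)$, set $\beta_{s,k}=1/5$. Then (11) holds with an absolute $c_0$, and the fractions in one layer are conditionally independent.

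Let $k_s$ be the walk in this environment and $z_s=y-s+2k_s$. By induction, $\mu_n(k)$ is at least $15/16$ times the probability that $k_n=k$ and $1\le z_s\le N-1$ throughout.

Apply Lemma 2 with $R=\ell/8$, choosing $k^*$ so that $y-n+2k^*$ is the center of $J_i$. The hypotheses hold because $|k^*-n/5|\le2m\le\sqrt n$. Outside a rare event, the final pair lies in $J_i$ with probability at least $N^{-C_2}$.

It remains to discard the paths that leave $[1,N-1]$. Averaged over the environment, $z_s$ has independent steps, equal to $+1$ with probability $1/5$ and $-1$ otherwise. It ever rises by $d$ from a given starting point with probability $4^{-d}$. The paths that reach $N$, or that reach $0$ and end in $J_i$, therefore have mean weight at most $4^{-(N-y)}+4^{-2m}$. By Markov's inequality, their weight is at most $2^{-m}$ outside a rare event. Take $C_1=C_2+1$. $\square$

## C Proof of Proposition 1

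Write

$$\mathrm{OP}(U,U_S)=\mathbb E_{O_A}\mathbb E_{O_D}\langle O_DUO_AU^\dagger O_D,\ U_SO_AU_S^\dagger\rangle .$$

The identity string $O_A$ contributes $4^{-|A|}$. For any other string, the first entry is a unit vector independent of $U_S$. By (6) and (8), the inner product has second moment at most $45\cdot2^{-\lfloor T/19\rfloor}$. Jensen's inequality completes the proof. $\square$

## D Proof of Proposition 2

Fix a scale $m$. Gates outside $B(25m)$ do not affect $F_x$, so we may evaluate all derivatives at $V=U_{\le r}$, the first $r$ layers of $U$.

For a direction $a=(l,\sigma)$, let $H_a$ be the operator $\sigma$ evolved from just after location $l$ through layer $r$. It is a traceless Hermitian unitary, and the family $(H_a)$ is independent of $W$. By (1), we have $F_x=\|\Pi_xW\|^2$, and varying $V$ conjugates $W$. The derivatives are

$$\partial_aW=i[H_a,W],\qquad\partial_b\partial_aW=-[H_a,[H_b,W]]\ \text{ or }\ -[H_b,[H_a,W]],\tag{14}$$

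according to the order of the two insertions.

Call a random quantity *negligible* if its mean absolute value is at most $N^{O(1)}e^{-\Omega(\ell)}$. Outside a rare event, such a quantity is at most $\kappa/N^2$. We will meet only polynomially many of them.

### D.1 The gradient

Put $\gamma_{ab}=\langle H_aH_b\rangle$. Let $A$ be either $H_a$ or $H_aH_b-\gamma_{ab}$. After layer $m$, the corresponding operator is traceless, has norm at most one, and is supported in $[j_0-2m,j_0+2m]$. It then passes through $19m$ independent layers. Lemma 1 therefore applies to $A$ on every interval of at most $m$ sites in $(j_0+m,j_0+3m]$.

Let $X=\sum_Qx_QQ$ be independent of the first $r$ layers, with $\|X\|\le1$. Use (6), and then (7) with $J=(j_0+m,j_0+2m]$. Conditionally on $X$,

$$\mathbb E\|\Pi_{x_0}(AX)\|^2=\sum_Q\mathbb E_{O_D}|x_Q|^2\sum_{P=Q\text{ on }[1,x_0]}p(P)\le45\cdot2^{-m}.\tag{15}$$

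By (14), $|\partial_aF_x|\le4\|\Pi_{x_0}(H_aW)\|$ for all $x\ge x_0$. Since $m\ge4\ell^3$, Markov's inequality gives $\|\Phi\|_2\le e^{-\ell^2}$ outside a rare event. This is the first condition in (5).

### D.2 The Hessian

Let $f_i=F_{x_{i-1}}-F_{x_i}$, so that $f_i=w_i^2$ at the true weights. Put $\pi_i=\Pi_{x_{i-1}}-\Pi_{x_i}$. Then

$$\partial_b\partial_af_i=2\langle\pi_i\partial_aW,\pi_i\partial_bW\rangle+2\langle W_i,\partial_b\partial_aW\rangle .$$

The first term is negligible by (15). Expand the double commutator in the second term and apply (15) to $H_aH_b-\gamma_{ab}$ and $H_bH_a-\gamma_{ab}$. This gives

$$\partial_b\partial_af_i=-4\gamma_{ab}w_i^2+4\,\mathrm{Re}\langle W_i,H_aWH_b\rangle+\text{negligible}.$$

From now on, $a$ and $b$ lie in one fixed class. If they are in the same layer, then $\gamma_{ab}=\delta_{ab}$. Otherwise their layers differ by at least $\ell$, and (8) gives $\mathbb E\gamma_{ab}^2\le45\cdot2^{-\lfloor\ell/19\rfloor}$. Thus $\gamma_{ab}-\delta_{ab}$ is negligible.

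For $2\le i<4\ell^2$, decompose

$$W=W_<+\widetilde W_i+W_>,\qquad\widetilde W_i=W_{i-1}+W_i+W_{i+1},\qquad W_>=\Pi_{x_{i+1}}W .$$

The law of $W$ is invariant under single-qubit unitaries on any block $J_k$, since layer $r+1$ absorbs them. These conjugations commute with every $\Pi_x$.

Twirling $J_{i-1}$ fixes $W_i$, while the mean Pauli weights of $W_<$ have uniform letters on $J_{i-1}$. By (10),

$$\mathbb E|\langle W_i,H_aW_<H_b\rangle|^2=\mathbb E|\langle H_aW_iH_b,W_<\rangle|^2\le2^{-\ell}.$$

Twirling $J_{i+1}$ fixes $W_>$, while $W_i$ has uniform letters there. This gives the same bound for $\langle W_i,H_aW_>H_b\rangle$. We conclude that

$$\partial_b\partial_af_i=-4\delta_{ab}w_i^2+4\,\mathrm{Re}\,Z^i_{ab}+\text{negligible},\qquad Z^i_{ab}=\langle W_i,H_a\widetilde W_iH_b\rangle .\tag{16}$$

The matrix $Z^i$ is Hermitian. It remains to show that it cannot cancel the first term in every block. We use two estimates.

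*Norm.* For complex unit vectors $s,s'$, put $H(s)=\sum_as_aH_a$. Then

$$|s^\dagger Z^is'|\le\|H(s)W_i\|\,\|\widetilde W_iH(s')\| .$$

Expand the squared norms and apply (15) with $X=W_i$ and $X=\widetilde W_i$. They equal $w_i^2$ and $\|\widetilde W_i\|^2$ up to a negligible error, uniformly in $s,s'$. Hence

$$\|Z^i\|_\infty\le w_i\|\widetilde W_i\|+\text{negligible}.\tag{17}$$

*Partial average.* Let $\bar Z^i_{ab}$ be the average of $Z^i_{ab}$ when both $H_a$ and $H_b$ are conjugated by the same Haar random single-qubit unitaries on $J=J_{i+1}$. Expand $H_a=\sum_PP\otimes H_{a,P}$ over strings on $J$. By (9),

$$\bar Z^i_{ab}=\sum_P\langle H_{a,P}\,\mathcal N_P(W_i),\ \widetilde W_iH_{b,P}\rangle .$$

Here $\mathcal N_P(X)=3^{-|P|_J}\sum_{Q\sim P}QXQ$. This map multiplies a string by $-1/3$ for each site that its support shares with that of $P$.

Since $H_b^2=I$, we have $\sum_PH_{b,P}^2=I$, and so $\sum_P\|\widetilde W_iH_{b,P}\|^2\le1$. Apply the Cauchy–Schwarz inequality and then (6) for $H_a$, with weights $p$:

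$$\mathbb E|\bar Z^i_{ab}|^2\le\sum_Rp(R)\,\mathbb E\|\mathcal N_{R_J}(W_i)\|^2\le\sum_Rp(R)\Big(\frac14+\frac34\cdot\frac19\Big)^{|R|_J}\le45\cdot2^{-\ell}.\tag{18}$$

Here $R_J$ is the restriction of $R$ to $J$. The second step uses the uniform letters of $W_i$ on $J$. The third is Lemma 1.

### D.3 Averaging over blocks

Work on the event of Lemma 3, which depends only on $U_{>r}$. For $h=1,\dots,\ell$, let $i_h$ be the first maximizer of

$$w_i\,2^{-|i-(4h-2)\ell|}.$$

Since $\sqrt\kappa\le w_i\le1$, we have $|i_h-(4h-2)\ell|<\ell$ for large $C_0$. In particular, $i_{h+1}-i_h\ge3$. Maximality gives $w_{i_h\pm1}\le2w_{i_h}$, so $\|\widetilde W_{i_h}\|\le3w_{i_h}$.

Define $Y_h=Z^{i_h}/w_{i_h}^2$. Its entries are at most $3$ in modulus, so $\|Y_h\|_\infty\le3N$ always. By (17), $\|Y_h\|_\infty\le4$ outside a rare event.

Represent layer $r$ as a Haar random layer followed by independent Haar random single-qubit unitaries $u_j$, for $x_0<j\le x_{4\ell^2}$. Let $\mathcal G_{\ell+1}$ be generated by all the randomness other than the $u_j$. Let $\mathcal G_h$ be generated by $\mathcal G_{\ell+1}$ and the $u_j$ with $j>x_{i_h-2}$. These $\sigma$-algebras increase as $h$ decreases.

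Both $W_{i_h}$ and $\widetilde W_{i_h}$ are trivial on $[1,x_{i_h-2}]$, so the $u_j$ on those sites cancel in the trace. Thus $Y_h$ is $\mathcal G_h$-measurable. The unitaries on $J_{i_h+1}$ are not revealed in $\mathcal G_{h+1}$, so (18) shows that $\|\mathbb E[Y_h\mid\mathcal G_{h+1}]\|_\infty$ is negligible. The same holds for the truncation $Y'_h=Y_h\mathbf 1\{\|Y_h\|_\infty\le4\}$, by the two norm bounds above.

We use the matrix Azuma inequality [18, Theorem 7.1]. It states that $\ell$ Hermitian $d\times d$ martingale differences $X_h$ with $\|X_h\|_\infty\le R$ satisfy

$$\mathrm{Prob}\Big[\lambda_{\max}\Big(\sum_hX_h\Big)\ge z\Big]\le d\,e^{-z^2/(8\ell R^2)}.$$

Apply it to $X_h=Y'_h-\mathbb E[Y'_h\mid\mathcal G_{h+1}]$, in the order $h=\ell,\dots,1$, with $R=8$ and $z=\ell/4$. Outside a rare event,

$$\lambda_{\max}\Big(\frac1\ell\sum_hY_h\Big)\le\frac13 .$$

For every real unit vector $s$ in the class, some $h$ then has $s^TY_hs\le1/3$. By (16), with $i=i_h$,

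$$\sum_{a,b}s_as_b\,\partial_b\partial_af_i\le\big(-4+\tfrac43+o(1)\big)w_i^2\le-2\kappa .$$

Hence $|\sum_{a,b}s_as_b\,\partial_b\partial_aF_x|\ge\kappa$ for $x=x_{i-1}$ or $x=x_i$. This implies the second condition in (5).

Finally, take a union bound over the classes and scales. For large $C_0$, the total probability of the rare events is at most $N^{-4}$. $\square$

## E Proof of Proposition 3

Condition on all the true gates. This fixes the functions $F_x$ at every scale. We say that a circuit *passes* at scale $m$ if it is $(3\eta,\kappa/2)$-isolated there.

### E.1 A fixed candidate

**Lemma 4.** *A fixed assignment with $d$ false weights in $B(m)$ passes at scale $m$ with probability at most $e^{-\ell d/4}$.*

*Proof.* Some class contains the directions of a set $S$ of at least $d/\ell$ false locations. Condition also on the lists outside $S$. The assigned gates on $S$ remain independent, and each satisfies (2).

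The function $F_x$ is an average of normalized traces of unitaries in which $V$ or $V^\dagger$ occurs four times. Its derivatives of order three are therefore at most $4^3$ in modulus. There are $O(m^2)$ directions, and $\Phi$ has $O(m^3)$ components. Suppose that $V'$ is obtained from $V$ by $g_l\to\exp(i\sum_\sigma s_{l,\sigma}\sigma)g_l$, up to phases. Taylor's theorem gives

$$\Big\|\Phi(V')-\Phi(V)-\sum_bs_b\partial_b\Phi(V)\Big\|_2\le O(m^{7/2})\|s\|_2^2\le N\|s\|_2^2 .\tag{19}$$

Partition $\mathrm U(4)$ into $N^{O(1)}$ cells of diameter at most $\kappa/N^2$. Let $V$ and $V'$ both pass, agree outside $S$, and have their gates on $S$ in the same cells. They are related as above by a vector $s$ supported on $S$, with

$$\|s\|_2\le2\sqrt{|S|}\,\kappa/N^2\le\kappa/(4N).$$

By (19) and the passing conditions,

$$\tfrac12\kappa\|s\|_2\le6\eta+N\|s\|_2^2\le6\eta+\tfrac14\kappa\|s\|_2 .$$

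Thus $\|s\|_2\le24\eta/\kappa$, and corresponding gates are at distance at most $48\eta/\kappa$.

Within each product of cells, the passing set therefore lies in one product of balls of this radius. By (2), its total probability is at most

$$\Big(N^{O(1)}\cdot2K\sqrt{48\eta/\kappa}\Big)^{|S|}\le\eta^{|S|/4}\le e^{-\ell d/4}.\qquad\square$$

### E.2 Choice of scale

Consider a candidate whose weight at $(1,j_0)$ is false. Let $d_k\ge1$ be its number of false weights in $B(m_k)$, and put $\Gamma=25^{14}$. We claim that $d_{k+1}\le\Gamma d_k$ for some $k<\bar k$. Otherwise,

$$d_{\bar k}>25^{14\bar k}\ge4m_0^2\,25^{2\bar k}=4m_{\bar k}^2,$$

which exceeds the size of $B(m_{\bar k})$.

The test at scale $m_k$ depends only on the weights in $B(m_{k+1})$. At most $(NK)^{\Gamma d}$ assignments to this box have at most $\Gamma d$ false weights. By Lemma 4, the probability that some candidate with a false weight at $(1,j_0)$ passes at all scales is at most

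$$\bar k\sum_{d\ge1}\big((NK)^\Gamma e^{-\ell/4}\big)^d\le N^{-4}$$

for large $C_0$. $\square$

## F Proof of Theorem 1

The algorithm draws Haar lists for the appended layers and uses the first gate of each list. Suppose that the first $t<T$ layers have been learned correctly. Cancelling them leaves a network $U$ that satisfies the Assumption and (3). Each value $F_x(V)$ is one OTOC query to $U_S$.

Apply Propositions 2 and 3 to these true remaining networks, for every $t$ and every first-layer location. The networks do not depend on the choices made during the search. There are at most $N^2$ locations, so all the conclusions hold together with probability at least $1-2N^{-2}$.

Use queries of tolerance $\eta^6$ and finite differences with step $\eta^2$. All derivatives of order at most three are bounded by $64$, so we obtain each $\partial_aF_x$ and $\partial_b\partial_aF_x$ with error $O(\eta^2)$. Accept a candidate if its estimates satisfy (5) at all scales, with thresholds $2\eta$ and $3\kappa/4$. The second condition is a singular value computation for each class.

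Every $(\eta,\kappa)$-isolated candidate is accepted, and every accepted candidate is $(3\eta,\kappa/2)$-isolated. By Proposition 2 the search finds a candidate. By Proposition 3 the recorded weight is correct. The cancellation of each layer is therefore exact, and induction on $t$ gives $\boldsymbol\theta^*$.

For each location there are at most

$$K^{2m_{\bar k}^2}=\exp(O(\ell^8))$$

candidates. Each needs $\mathrm{poly}(N)$ queries. Each query is answered by $\exp(O(\ell^2))$ experiments of polynomial size, with enough repetitions to make the total sampling failure probability at most $N^{-2}$. Gates need only be stored and implemented to accuracy $\exp(-O(\ell^2))$, since this error fits within the tolerance. The total time is $\exp(O(\ell^8))$, and the failure probability is at most $1/N$. $\square$

## G Proof of Theorem 2

Let $\rho(U)=U^{\otimes4}\otimes\bar U^{\otimes4}$. Let $P$ be its Haar average, and let $P_t$ be its average over a Haar random layer $t$. Both are orthogonal projectors. We use two known results.

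- There is a constant $\Delta>0$, independent of $N$, with $\|P_{t+1}P_t-P\|_\infty\le1-\Delta$ [19, 20].
- A function on $\mathrm U(d)$ that is $L$-Lipschitz in the Frobenius norm has Haar variance $O(L^2/d)$ [21].

Given the lists, let $\mathcal M_l=K^{-1}\sum_\theta\rho(g_l(\theta))$ and $\mathcal M=\mathbb E_{\boldsymbol\theta}\,\rho(U(\boldsymbol\theta))$. Averaging over one list gives

$$\mathbb E\,\mathcal M_l\otimes\bar{\mathcal M}_l=\frac1KR_l+\Big(1-\frac1K\Big)P_l\otimes\bar P_l .$$

Here $P_l=\mathbb E_g\rho(g)$ and $R_l=\mathbb E_g\,\rho(g)\otimes\overline{\rho(g)}$ are projectors, with $R_l\ge P_l\otimes\bar P_l$.

Let $\mathcal E_t$ be the product of these operators over layer $t$. It is the identity on the range of $P_t\otimes\bar P_t$ and has norm at most $1/2$ on the orthogonal complement. Thus $\mathcal E_t=\frac12(P_t\otimes\bar P_t+\mathcal C_t)$ with $\|\mathcal C_t\|_\infty\le1$. All these operators commute with $(1-P)\otimes(1-\bar P)$. On its range,

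$$\|\mathcal E_{t+1}\mathcal E_t\|_\infty\le\tfrac14(1-\Delta)^2+\tfrac34\le1-\tfrac14\Delta .$$

Since $\mathcal M-P=\mathcal M(1-P)$ acts in dimension $2^{8N}$,

$$\mathbb E\|\mathcal M-P\|_F^2\le2^{8N}(1-\Delta/4)^{\lfloor T/2\rfloor}.\tag{20}$$

Let $F(U)=\overline{\mathrm{OTOC}}_{A,D}(V_2UV_1)$ be any query, with Haar mean $\bar F$. It is $4\cdot2^{-N/2}$-Lipschitz, so its Haar variance is $O(4^{-N})$. Writing $1=\langle UU^\dagger UU^\dagger\rangle$, we have $(F(U)-\bar F)^2=\mathrm{Tr}(\mathcal B\rho(U))$ for a matrix $\mathcal B$ with entries at most one in modulus. Hence

$$v:=\sup_F\mathbb E_{\boldsymbol\theta}\big(F(U(\boldsymbol\theta))-\bar F\big)^2\le O(4^{-N})+2^{8N}\|\mathcal M-P\|_F .$$

By (20), $\mathbb E\,v=O(4^{-N})$ when $T\ge CN$ and $C$ is large.

Answer each query by $\bar F$ whenever this is a valid answer. Fix the lists and the algorithm's randomness, and consider the run in which every answer is $\bar F$. Its queries and output do not depend on $\boldsymbol\theta^*$. By Markov's inequality, the actual run differs from it with probability at most $Q2^Nv$. Its output is correct with probability at most $2^{-N}$, since there are at least $N$ weights. Averaging proves the theorem. $\square$

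## References

[1] R. J. Garcia, K. Bu and A. Jaffe, *Quantifying scrambling in quantum neural networks*, JHEP 03 (2022) 027, arXiv:2112.01440.

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. 9 (2018) 4812.

[3] Z. Holmes et al., *Barren plateaus preclude learning scramblers*, Phys. Rev. Lett. 126 (2021) 190501.

[4] H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095.

[5] B. Fefferman, S. Ghosh and W. Zhan, *Anti-concentration for the unitary Haar measure and applications to random quantum circuits*, arXiv:2407.19561.

[6] S. Arunachalam, Q. Huang and M. Sinha, *Learning random quantum circuits and the emergence of pseudorandomness*, arXiv:2609.39821.

[7] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, Science 389 (2025) 92.

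[8] T. Schuster et al., *Learning quantum systems via out-of-time-order correlators*, arXiv:2208.02254.

[9] Google Quantum AI and Collaborators, *Observation of constructive interference at the edge of quantum ergodicity*, Nature 646 (2025) 825.

[10] N. Anand, A. A. Akhtar, G. Gyawali and M. Mohseni, *Learning from the classical part of quantum echoes*, arXiv:2612.11329.

[11] A. A. Mele, F. A. Mele, J. R. McClean and T. E. O'Brien, *Towards verifiable quantum advantage with random circuits: Observables that survive concentration*, arXiv:2609.37890.

[12] A. Nahum, S. Vijay and J. Haah, *Operator spreading in random unitary circuits*, Phys. Rev. X 8 (2018) 021014.

[13] C. W. von Keyserlingk, T. Rakovszky, F. Pollmann and S. L. Sondhi, *Operator hydrodynamics, OTOCs, and entanglement growth in systems without conservation laws*, Phys. Rev. X 8 (2018) 021013.

[14] J. Hughes and A. Tannenbaum, *Length-based attacks for certain group based encryption rewriting systems*, arXiv:cs/0306032.

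[15] A. Nietner et al., *On the average-case complexity of learning output distributions of quantum circuits*, arXiv:2305.05765.

[16] A. W. Harrow and R. A. Low, *Random quantum circuits are approximate 2-designs*, Commun. Math. Phys. 291 (2009) 257.

[17] F. Comets, T. Shiga and N. Yoshida, *Directed polymers in a random environment: path localization and strong disorder*, Bernoulli 9 (2003) 705.

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012) 389.

[19] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, *Local random quantum circuits are approximate polynomial-designs*, Commun. Math. Phys. 346 (2016) 397.

[20] T. Baer and J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.

[21] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019), Chapter 5.
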